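\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\elpd}{\overline{\mathrm{elpd}}_{\mathrm{loo}}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}

\title{A short consistency proof for subsampled\\
Bayesian leave-one-out cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian leave-one-out cross-validation can be made cheap by approximating the
posterior and subsampling observations with probability proportional to size.
Magnusson, Andersen, Jonasson and Vehtari showed that the resulting estimator
is consistent even when the subsample size and the number of posterior draws
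stay fixed. We give a short proof built on one algebraic identity and one chain
of elementary inequalities. It needs no variance calculation and gives an
explicit error bound. When the true parameter is drawn from the prior, it does
not need the Bernstein--von Mises theorem either.
\end{abstract}

\section{Introduction}

A Bayesian model is often judged by how well it predicts observations that were
not used to fit it. For data $y=(y_1,\dots,y_n)$, leave-one-out
cross-validation (LOO) estimates the expected log predictive density (elpd) by
\[
\elpd=\frac1n\sum_{i=1}^n\log p(y_i|y_{-i}),\qquad
p(y_i|y_{-i})=\int p(y_i|\theta)\,p(\theta|y_{-i})\,d\theta,
\]
where $y_{-i}$ is the sample without $y_i$. For large $n$, both the posteriors
and the $n$ integrals are expensive. \citet{magnusson2019} therefore use $S$
draws from an approximate posterior and evaluate only $m$ of the terms, chosen
by probability-proportional-to-size (PPS) sampling. Their main theorem, which is
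their Proposition~1, says that the error vanishes in probability as
$n\to\infty$, even for $m=S=1$. This theorem is the subject of the present
paper.

\subsection{Earlier consistency arguments}

The original proof has three stages. A key lemma compares each log density in
the problem with the true log density, treating the cases one at a time and the
positive and negative parts separately. A second lemma replaces the estimator by
an auxiliary one that uses exact LOO terms. Finally, the conditional variance of
the auxiliary estimator is bounded on an event of high probability, and
Chebyshev's inequality is applied. This last stage uses a finite entropy
condition and a uniform lower bound on the PPS sizes.

Difference estimators, which subtract a known proxy from each sampled term, are
classical in survey sampling \citep{cochran1977} and are also used for
subsampling log likelihoods \citep{quiroz2018}. \citet{magnusson2020} apply one
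to LOO with simple random sampling. Their Proposition~2 shows that this
estimator converges in mean whenever the proxies do, and their Proposition~3
checks several proxies under Bernstein--von Mises conditions. Those results
concern a different estimator, but their use of first moments is the closest
precedent for our argument. For the PPS estimator we know of no proof other than
the original one.

\subsection{Contributions and limitations}

We simplify the proof in three ways. First, we observe that the PPS estimator is
already a difference estimator. The sampling probabilities then cancel from its
first absolute moment, and the second and third stages above disappear. Second,
a single chain of inequalities bounds both the logarithm of an average
likelihood and the average of a log likelihood from both sides. This replaces
the separate calculations of the first stage. Third, when the true parameter is
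drawn from the prior, we obtain posterior concentration in one line from the
other hypotheses.

Several ingredients are borrowed. Comparing with the true log density by means
of $\log u\le u-1$ and the Cauchy--Schwarz inequality, and bounding normalized
importance weights by one, are ideas from \citet{magnusson2019}. The third
simplification is a standard mean-square form of the argument of
\citet{doob1949}; see \citet{miller2018} for an account of his theorem. No lemma
from these papers is assumed.

We keep the restriction to well-specified models with a bounded parameter space.
One of the five choices of PPS sizes in the theorem, choice (b), involves an
expectation that must be taken with the predicted observation held fixed.
Section~\ref{sec:example} shows that the statement is false otherwise.

\section{Consistency of subsampled leave-one-out cross-validation}

\subsection{Posterior approximations and Hansen--Hurwitz estimation}

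Let $q=q_n(\cdot|y)$ be a probability density on the parameter space, computed
from $y$, and let $\theta_1,\dots,\theta_S$ be draws from $q$. The importance
sampling estimate of $p(y_i|y_{-i})$ is
\begin{equation}\label{eq:is}
\hat p(y_i|y_{-i})=\sum_{s=1}^S w_{is}\,p(y_i|\theta_s),\qquad
w_{is}\propto\frac{p(\theta_s|y)}{p(y_i|\theta_s)\,q(\theta_s|y)},\qquad
\sum_{s=1}^S w_{is}=1.
\end{equation}
If all the ratios vanish, any probability weights may be used.

Given sizes $\pi_i>0$, put $\tilde\pi_i=\pi_i/\sum_k\pi_k$. Conditionally on the
data and the posterior draws, sample indices $I_1,\dots,I_m$ with replacement
from $\tilde\pi$. The estimator of \citet{hansen1943} and its target are
\begin{equation}\label{eq:hh}
\hat e=\frac1{nm}\sum_{j=1}^m\frac{\hat p_{I_j}}{\tilde\pi_{I_j}},\qquad
e=\elpd=\frac1n\sum_{i=1}^n p_i,
\end{equation}
where $\hat p_i=\log\hat p(y_i|y_{-i})$ and $p_i=\log p(y_i|y_{-i})$.

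\subsection{Asymptotic properties}

Let $\Theta\subset\RR^d$ be open and bounded, with prior density $p(\theta)$.
Given $\theta_0\in\Theta$, the observations $y_i\in\mathcal Y\subseteq\RR$ are
independent with density $p(\cdot|\theta_0)$. We write $\Pro$ and $\E$ for
probability and expectation with $\theta_0$ fixed. When $\theta_0$ is drawn from
the prior we speak of the \emph{joint law}, and the hypotheses are understood to
hold for almost every $\theta_0$. The conditions of \citet{magnusson2019} are
the following.

\begin{itemize}
\item[(i)] For some $C:\mathcal Y\to\RR_+$ with $\E[C(y_1)^2]<\infty$,
\[
|p(x|\theta)-p(x|\theta')|\le C(x)\,p(x|\theta')\,\|\theta-\theta'\|
\qquad(x\in\mathcal Y;\ \theta,\theta'\in\Theta).
\]
\item[(ii)] The likelihood is strictly positive on $\mathcal Y\times\Theta$.
\item[(iii)] The likelihood is everywhere less than a constant $M$.
\item[(iv)] The hypotheses of the Bernstein--von Mises theorem
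\citep{walker1969} are satisfied.
\item[(v)] The entropy $-\int p(x|\theta)\log p(x|\theta)\,dx$ is less than
$\infty$ for every $\theta$.
\end{itemize}

As in that paper, the data are scaled so that $M\le1/2$, which makes all the
sizes below positive. Random probability measures $\mu_n$ on $\Theta$ are called
\emph{consistent} if $\mu_n(\|\theta-\theta_0\|>\epsilon)\to0$ in probability
for every $\epsilon>0$. The only consequence of (iv) that we use is that the
posterior is consistent in this sense.

\begin{proposition}[\citealp{magnusson2019}]\label{prop:main}
Assume (i)--(v). Suppose that $q$ is consistent and that its mode $\hat\theta_q$
tends to $\theta_0$ in probability. Fix $m,S\ge1$ and choose the sizes by one of
the rules
\begin{itemize}
\item[(a)] $\pi_i=-\log p(y_i|y)$,
\item[(b)] $\pi_i=-\E_y[\log p(y_i|y)]$,
\item[(c)] $\pi_i=-\E_{\theta\sim q}[\log p(y_i|\theta)]$,
\item[(d)] $\pi_i=-\log p(y_i|\E_{\theta\sim q}[\theta])$,
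\item[(e)] $\pi_i=-\log p(y_i|\hat\theta_q)$.
\end{itemize}
Then $\hat e-\elpd\to0$ in probability as $n\to\infty$, both for fixed
$\theta_0$ and under the joint law.
\end{proposition}

\begin{corollary}\label{cor:joint}
Under the joint law, Proposition~\ref{prop:main} holds without (iv) and (v).
\end{corollary}

\begin{proof}[Proofs]
Both are given in the Appendix.
\end{proof}

Here $p(x|y)=\int p(x|\theta)p(\theta|y)\,d\theta$. In (b), the predicted point
is held fixed, so that $\pi_i=-\E[\log p(y_i|y')\mid y_i]$. The sample $y'$ that
forms the posterior may be $y$ itself or an independent copy of $y$, and the
proof covers both.

The proof gives somewhat more than the proposition. It ends in the bound
\eqref{eq:bound} on the mean absolute error, which is the same for every $m$. It
allows arbitrary probability weights in \eqref{eq:is}, and so includes
Pareto-smoothed weights \citep{vehtari2024}. Condition (v) is never used, and
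(iii) serves only to make the sizes positive, so that the estimator is defined.

\section{An example}\label{sec:example}

Suppose that the expectation in (b) were taken over $y_i$ as well. All the sizes
would then be equal, and the $I_j$ would be uniform and independent of the data.
We show that consistency fails in this case.

Take $y_i\sim N(\theta_0,1)$ with the uniform prior on $\Theta=(-1,1)$. Since
$|\exp(u)-1|\le|u|\exp|u|$, condition (i) holds with
$C(x)=(|x|+1)\exp(2|x|+2)$. Conditions (ii)--(v) are standard for this model.
Let $q$ be $N(t,1/n)$ truncated to $\Theta$, where $t$ is the sample mean if
that lies in $\Theta$, and $0$ otherwise. Both $q$ and its mode are consistent.

Put $\ell_i=\log p(y_i|\theta_0)=\mathrm{const}-\frac12(y_i-\theta_0)^2$. By the
bounds on $p_i$ and $\hat p_i$ in \eqref{eq:three}, which do not involve the
sizes,
\[
\E\Big|\hat e-e-\Big(\frac1m\sum_{j=1}^m\ell_{I_j}
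-\frac1n\sum_{i=1}^n\ell_i\Big)\Big|\to0.
\]
The $m$ indices are distinct with probability tending to one. By the law of
large numbers, $\hat e-e$ therefore converges in distribution to
$\frac12(1-\chi^2_m/m)$, which is almost surely nonzero. So the sizes in (b)
must keep their dependence on $y_i$.

\section{Conclusions}

Subsampled LOO is consistent for two reasons. Its mean absolute error is
controlled by the average discrepancies between the sizes, the estimated losses
and the exact losses. All of these are built from averages of the likelihood
over distributions that concentrate at the true parameter, so the discrepancies
vanish. Neither step requires the variance of the estimator.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:main}}

Fix $\theta_0$, and put $\ell_i=\log p(y_i|\theta_0)$ and
$\kappa=\E[C(y_1)^2]^{1/2}$. For a random probability measure $\mu$ on $\Theta$,
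which may depend on the data in any way, let
\[
\rho(\mu)=\Big(\E\int\|\theta-\theta_0\|^2\,d\mu\Big)^{1/2}.
\]

\begin{lemma}\label{lem:mean}
If $X$ is $\log\int p(y_i|\theta)\,d\mu$ or $\int\log p(y_i|\theta)\,d\mu$, then
$\E|X-\ell_i|\le\kappa\,\rho(\mu)$.
\end{lemma}

\begin{proof}
Let $R=p(y_i|\theta)/p(y_i|\theta_0)$. By (i) and (ii), both $|R-1|$ and
$|1-1/R|$ are at most $C(y_i)\|\theta-\theta_0\|$. By Jensen's inequality and
$1-1/u\le\log u\le u-1$,
\[
\int(1-1/R)\,d\mu\;\le\;\int\log R\,d\mu\;\le\;\log\int R\,d\mu
\;\le\;\int(R-1)\,d\mu.
\]
As $X-\ell_i$ is one of the two middle terms,
$|X-\ell_i|\le\int C(y_i)\|\theta-\theta_0\|\,d\mu$. Take expectations and apply
the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $z_i=-\pi_i$. Since $z_i/\tilde\pi_i=\sum_k z_k$ for every $i$, the
definitions in \eqref{eq:hh} give
\[
\hat e-e=\frac1{nm}\sum_{j=1}^m\frac{\hat p_{I_j}-z_{I_j}}{\tilde\pi_{I_j}}
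+\frac1n\sum_{i=1}^n(z_i-p_i).
\]
Take absolute values and average first over the $I_j$. Index $i$ is drawn with
probability $\tilde\pi_i$, which cancels the denominator, so
\begin{equation}\label{eq:first}
\E|\hat e-e|\le\frac1n\sum_{i=1}^n\big(\E|\hat p_i-z_i|+\E|z_i-p_i|\big).
\end{equation}

Write $\delta_t$ for the point mass at $t$, and let $\eta_n$ be the largest
value of $\rho$ among the four measures $p(\cdot|y)$, $p(\cdot|y_{-1})$, $q$ and
$\delta_{\hat\theta_q}$. Lemma~\ref{lem:mean} applies with the following
choices.
\begin{center}
\begin{tabular}{lll}
\toprule
$X$ & $\mu$ & upper bound on $\rho(\mu)$\\
\midrule
$p_i$ & $p(\cdot|y_{-i})$ & $\eta_n$, as $y_{-i}$ has the law of $y_{-1}$\\
$\hat p_i$ & $\sum_s w_{is}\delta_{\theta_s}$
  & $\sqrt S\,\eta_n$, as $w_{is}\le1$ and $\theta_s\sim q$\\
$z_i$ in (a), (c), (e) & $p(\cdot|y)$, $q$, $\delta_{\hat\theta_q}$
  & $\eta_n$, by definition\\
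$z_i$ in (d) & $\delta_{\E_{\theta\sim q}[\theta]}$
  & $\eta_n$, by convexity of $\|\cdot-\,\theta_0\|^2$\\
\bottomrule
\end{tabular}
\end{center}
Hence
\begin{equation}\label{eq:three}
\E|p_i-\ell_i|\le\kappa\eta_n,\qquad
\E|\hat p_i-\ell_i|\le\sqrt S\,\kappa\eta_n,\qquad
\E|z_i-\ell_i|\le\kappa\eta_n.
\end{equation}
The last bound holds in case (b) too. There
$z_i-\ell_i=\E[\log p(y_i|y')-\ell_i\mid y_i]$, conditional expectation does not
increase the $L^1$ norm, and the lemma applies with $\mu=p(\cdot|y')$. Now
\eqref{eq:first}, \eqref{eq:three} and the triangle inequality give
\begin{equation}\label{eq:bound}
\E|\hat e-e|\le(3+\sqrt S)\,\kappa\,\eta_n.
\end{equation}
The four measures that define $\eta_n$ are consistent, the first two by (iv) and
the others by hypothesis. As $\Theta$ is bounded, $\eta_n\to0$. Thus
$\Pro(|\hat e-e|>\epsilon)\to0$ for every $\epsilon>0$. By bounded convergence,
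this remains true after averaging over $\theta_0$.
\end{proof}

\noindent\textbf{Remarks.} These concern only whether the estimator is defined.
\begin{itemize}
\item If $\Theta$ is not convex, the mean in (d) may fall outside $\Theta$. This
event has probability at most
$\rho(q)^2/\operatorname{dist}(\theta_0,\Theta^c)^2\to0$, so the convention
adopted on it does not affect convergence in probability. In the proof, replace
the mean by $\theta_0$ on this event, which can only decrease $\rho(\mu)$.
\item If the data are not scaled, the same proof bounds the mean absolute error
restricted to the event that all the sizes are positive.
\end{itemize}

\subsection*{Proof of Corollary~\ref{cor:joint}}

The bound \eqref{eq:bound} used neither (iv) nor (v). Write $\Pro^*$ and $\E^*$
for the joint law, under which $\kappa$ and $\eta_n$ are finite functions of
$\theta_0$. By hypothesis and bounded convergence, $\E^*[\rho(q)^2]$ and
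$\E^*\|\hat\theta_q-\theta_0\|^2$ tend to zero. Given $y$, a posterior draw and
$\theta_0$ are independent with the same law. Since the conditional mean
minimizes squared error,
\[
\E^*\big[\rho(p(\cdot|y))^2\big]
=2\,\E^*\big\|\theta_0-\E^*[\theta_0|y]\big\|^2
\le2\,\E^*\|\theta_0-\hat\theta_q\|^2\to0.
\]
The same statement at sample size $n-1$ covers $p(\cdot|y_{-1})$. So
$\E^*[\eta_n^2]\to0$, and $\kappa\eta_n\to0$ in probability. By \eqref{eq:bound}
and Markov's inequality given $\theta_0$,
\[
\Pro^*(|\hat e-e|>\epsilon)
\le\E^*\min\{1,(3+\sqrt S)\,\kappa\eta_n/\epsilon\}\to0. \tag*{$\Box$}
\]

\end{document}
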